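# ON THE CONVERGENCE ORDER OF LAVRENTIEV-TYPE REGULARIZATION FOR PARABOLIC BOUNDARY CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularization by source representation that Neitzel and Tröltzsch proposed for linear-quadratic Robin boundary control of the heat equation with two-sided state constraints. We assume a Lipschitz domain in $\mathbb R^N$, bounded measurable boundary coefficients and a Slater condition, but no regularity of the optimal control. The method converges if the Lavrentiev parameter $\lambda$ and the Tikhonov parameter $\varepsilon$ satisfy $\varepsilon\to0$ and $\lambda^2/\varepsilon\to0$, and in general both conditions are necessary. If $N\ge2$ and the state bounds are parabolically Hölder continuous of order $\theta\le1$, the control error for $\varepsilon=\lambda$ is $O(\lambda^{\theta/(6N)})$, and no choice of $\varepsilon$ gives a better order for this class of data. If $N=1$, or if the optimal state is continuous and the desired state is bounded, the exact worst-case order for $\varepsilon=\lambda$ is $\theta/(2(N+2+\theta))$.

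**Mathematics Subject Classification.** 49K20, 49N10, 49M05.

## 1. INTRODUCTION

This paper is concerned with the error caused by Lavrentiev-type regularization of pointwise state constraints in parabolic boundary control. A boundary control cannot be added to a state that is defined in the domain. Tröltzsch and Yousept [14] therefore wrote the control of an elliptic problem as the image of a distributed function under the adjoint of the control-to-state operator. Neitzel and Tröltzsch [13] transferred this method to the heat equation.

Their convergence theorem [13, Theorem 3.3] holds on $C^{1,1}$-domains under a Slater condition. It couples the two parameters of the method by
$$\varepsilon=c_0\lambda^{1+c_1},\qquad c_0>0,\quad 0\le c_1<1,\tag{1.1}$$
and it assumes that the unknown optimal control belongs to $L^s$ with $s>N+1$, so that the optimal state is continuous. No rate is obtained. The obstacle is that square integrable boundary controls need not have continuous states, even for $N=1$.

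For elliptic problems, the convergence result of [14] was extended to higher dimensions in [15] by means of the spectral theorem. Neitzel [12] applied source representation to purely time-dependent controls with control bounds. Error estimates are known for related methods. We mention [2] for classical Lavrentiev regularization and [11] for virtual controls, both for elliptic problems with control bounds. Hintermüller, Schiela and Wollner [9] derive rates for Moreau–Yosida regularization from Hölder bounds on the states, which are not available here. We are not aware of an earlier error estimate for the method of [13].

We address three questions, always under a Slater condition. In Section 2 we prove convergence without any assumption on the optimal control, whenever $\varepsilon+\lambda^2/\varepsilon\to0$. Section 3 contains the main result, Theorem 3.6. For state bounds in $C^{\theta,\theta/2}$, $0<\theta\le1$, and the rule (1.1), it bounds the $L^2$-error of the control by $C\lambda^{(1-c_1)\kappa/2}$, where
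$$\kappa=\frac{\theta}{3N}\quad\text{if }N\ge2,\qquad \kappa=\frac\theta{3+\theta}\quad\text{if }N=1.$$
If the optimal state is continuous and the desired state is sufficiently integrable, then $\kappa=\theta/(N+2+\theta)$ is admissible in every dimension. In Section 4 we show by examples that the parameter condition is necessary and that both orders are attained for $c_1=0$. Thus the regularity assumption of [13] is superfluous for convergence, but for $N\ge2$ a discontinuous optimal state can slow the method down.

Let us describe the problems. We write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Norms and inner products without index are those of $L^2(Q)$ or $L^2(\Sigma)$. The operator $S:L^2(\Sigma)\to L^2(Q)$ assigns to $u$ the weak solution of
$$y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_ny+\alpha y=\beta u\ \text{ on }\Sigma,\qquad y(\cdot,0)=0 .\tag{1.2}$$
With $Y_{ad}=\{y\in L^2(Q):y_a\le y\le y_b\text{ a.e.}\}$, the control problem and its regularization are
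$$\min\ f(u):=\tfrac12\|Su-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{subject to}\quad Su\in Y_{ad},\tag{PB}$$
$$\min\ f(S^*v)+\tfrac\varepsilon2\|v\|^2\quad\text{subject to}\quad \lambda v+SS^*v\in Y_{ad}.\tag{PB$_{\lambda,\varepsilon}$}$$

**Assumption 1.1.** The set $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded Lipschitz domain with boundary $\Gamma$. We have $T,\nu,\lambda,\varepsilon>0$, $\alpha,\beta\in L^\infty(\Sigma)$, $y_d\in L^2(Q)$ and $y_a,y_b\in C(\bar Q)$. There are $u_0\in L^2(\Sigma)$ and $\delta>0$ with $y_a+\delta\le Su_0\le y_b-\delta$ a.e. in $Q$.

**Remark 1.2.** This assumption is in force throughout, and it follows from the hypotheses of [13, Theorem 3.3]. It implies $y_b-y_a\ge2\delta$ and $y_a(\cdot,0)<0<y_b(\cdot,0)$. Problem (PB) has a unique solution $\bar u$, with state $\bar y$. Since $\lambda I+SS^*$ is invertible, (PB$_{\lambda,\varepsilon}$) has a unique solution $v_{\lambda,\varepsilon}$. We put $u_{\lambda,\varepsilon}=S^*v_{\lambda,\varepsilon}$. The letters $c,C$ denote positive constants that depend only on the data.

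We need the following standard facts on the heat equation.

**Theorem 1.3.** *Solutions of the heat equation with boundary operator $\partial_n+\alpha$ are represented by a Green function $G$. It vanishes for $t\le s$, is continuous for $t>s$, and satisfies*
$$0\le G(x,t;\xi,s)\le C(t-s)^{-N/2}e^{-c|x-\xi|^2/(t-s)},\qquad x,\xi\in\bar\Omega .\tag{1.3}$$
*If $\alpha=0$, a lower bound of the same form holds, and $(t-s)^2|\partial_t^2G|$ obeys the upper bound as well.*

For $\alpha=0$ we refer to [5, 6, 7]. For bounded $\alpha$, the bound follows by summing the Duhamel series for the boundary term, and the sign follows from the comparison principle.

By (1.3), the integral of $G$ in either space variable is at most $C$ over $\Omega$ and at most $C(t-s)^{-1/2}$ over $\Gamma$. Also, continuous initial data, sources in $L^s(Q)$ with $s>N/2+1$, and boundary data in $L^s(\Sigma)$ with $s>N+1$ produce solutions in $C(\bar Q)$. We shall also use the trace inequality
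$$\|\zeta\|_{L^2(\Gamma)}^2\le C\|\zeta\|_{L^2(\Omega)}\|\zeta\|_{H^1(\Omega)} .\tag{1.4}$$

Let $\mathcal L=-\partial_t-\Delta$, and let $p=Pm$ solve the adjoint equation
$$\mathcal Lp=m,\qquad \partial_np+\alpha p=0,\qquad p(\cdot,T)=0.$$
Then $S^*m=\beta\,Pm|_\Sigma$. For $0<\ell\le1$, let $A_\ell\psi$ solve $(I+\ell^2\mathcal L)A_\ell\psi=\psi$ with the same boundary and terminal conditions. This operator has the kernel $\ell^{-2}e^{-(t-s)/\ell^2}G$, so it is positive and uniformly bounded on $L^1(Q)$ and $L^\infty(Q)$. If $\psi\in C(\bar Q)$ and $\psi(\cdot,T)=0$, then
$$A_\ell\psi=P\big(\ell^{-2}(\psi-A_\ell\psi)\big)\to\psi\quad\text{uniformly as }\ell\to0 .\tag{1.5}$$
Indeed, for smooth $\psi$ the equation for $\psi-A_\ell\psi$ and (1.3) give $|\psi-A_\ell\psi|\le C_\psi\ell$, and the general case follows by density. In particular, $A_\ell\to I$ strongly on $L^1(Q)$.

## 2. CONVERGENCE OF THE REGULARIZED CONTROLS

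### 2.1. Approximate Lagrange multipliers

We work with functions that satisfy the optimality system of (PB) approximately. Put $g=\bar y-y_d$ and
$$\sigma(\mu)=\sup_{y\in Y_{ad}}(\mu,y)=\int_Q(\mu_+y_b-\mu_-y_a).$$
For $m\in L^2(Q)$ we define the defect
$$D(m)=\frac1{2\nu}\|\nu\bar u+S^*m\|^2+\big[\sigma(m-g)-(m-g,\bar y)\big].$$
Both terms are nonnegative. They are the residuals of the gradient equation and of the complementarity condition for the multiplier $m-g$. The functional $D$ is continuous on $L^2(Q)$, and expanding the square gives
$$D(m)=\frac1{2\nu}\int_\Sigma\beta^2(Pm)^2+\sigma(m-g)+\text{const}.\tag{2.1}$$

**Lemma 2.1.** *We have $\inf D=0$. If $D(m)\le1$, then $\|m\|_{L^1(Q)}\le C$.*

*Proof.* Let $\Pi$ be the projection onto $Y_{ad}$, and let $u_n$ minimize $f(u)+\frac n2\|Su-\Pi Su\|^2$. The minimal value is at most $f(\bar u)$. Hence weak limit points of $u_n$ are feasible and optimal, and uniform convexity gives $u_n\to\bar u$.

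With $y_n=Su_n$ and $\mu_n=n(y_n-\Pi y_n)$, we have $\nu u_n+S^*(y_n-y_d+\mu_n)=0$. Thus $\nu\bar u+S^*(g+\mu_n)\to0$. Moreover, $\sigma(\mu_n)=(\mu_n,\Pi y_n)\le(\mu_n,y_n)$, so that
$$\sigma(\mu_n)-(\mu_n,\bar y)\le(S^*\mu_n,u_n-\bar u)\to0.$$
This shows $D(g+\mu_n)\to0$.

The Slater condition gives $\sigma(\mu)\ge(\mu,Su_0)+\delta\|\mu\|_{L^1(Q)}$. Therefore
$$\delta\|m-g\|_{L^1(Q)}\le D(m)+(S^*(m-g),\bar u-u_0),$$
and the right-hand side is bounded if $D(m)\le1$. ∎

The size of good approximate multipliers is measured by
$$E(\eta)=\inf_{m\in L^2(Q)}\big\{D(m)+\eta(1+\|m\|^2)\big\},\qquad\eta>0 .$$
By Lemma 2.1, $E(\eta)\to0$ as $\eta\to0$.

**Lemma 2.2.** *If $v$ is feasible for* (PB$_{\lambda,\varepsilon}$) *and $u=S^*v$, then*
$$\tfrac\nu4\|u-\bar u\|^2+\tfrac\varepsilon4\|v\|^2\le f(u)+\tfrac\varepsilon2\|v\|^2-f(\bar u)+CE(\lambda^2/\varepsilon).\tag{2.2}$$
*For $\lambda\le1$, the optimal solution satisfies*
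$$\|u_{\lambda,\varepsilon}-\bar u\|^2+\varepsilon\|v_{\lambda,\varepsilon}\|^2\le C\big(E(\lambda^2/\varepsilon)+(1+\varepsilon/\lambda)E(\lambda)\big).\tag{2.3}$$

*Proof.* For every $m$,
$$f(u)-f(\bar u)\ge\tfrac\nu2\|u-\bar u\|^2+(\nu\bar u+S^*m,u-\bar u)-(m-g,Su-\bar y).$$
Feasibility gives $(m-g,Su)\le\sigma(m-g)+\lambda\|m-g\|\|v\|$. By Young's inequality,
$$f(u)-f(\bar u)\ge\tfrac\nu4\|u-\bar u\|^2-\tfrac\varepsilon4\|v\|^2-2D(m)-\tfrac{\lambda^2}\varepsilon\|m-g\|^2,$$
which implies (2.2).

For $\hat u\in L^2(\Sigma)$, let $\hat v=(\lambda I+SS^*)^{-1}S\hat u$. This is the minimizer of $\|S^*v-\hat u\|^2+\lambda\|v\|^2$. Since $S^*\hat v=(\lambda I+S^*S)^{-1}S^*S\hat u$, we have $\|S^*\hat v\|\le\|\hat u\|$. Consequently,
$$\lambda\hat v+SS^*\hat v=S\hat u,\qquad f(S^*\hat v)\le f(\hat u)+\lambda\|S\hat u-y_d\|\|\hat v\|+\tfrac{\lambda^2}2\|\hat v\|^2 .\tag{2.4}$$
Take $\hat u=\bar u$. Then $\hat v$ is feasible, and comparison with $-m/\nu$ gives $\lambda\|\hat v\|^2\le CE(\lambda)$. By (2.4) and $\lambda\le E(\lambda)$, the optimal value of (PB$_{\lambda,\varepsilon}$) is at most $f(\bar u)+C(1+\varepsilon/\lambda)E(\lambda)$. We insert this into (2.2). ∎

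### 2.2. Passage to the limit

Estimate (2.3) already gives convergence for the rule (1.1). To admit larger values of $\varepsilon$, we approximate $\bar u$ by feasible controls in the range of $S^*$. We use a singular perturbation, a familiar device in density questions for convex sets, cf. [8].

**Lemma 2.3.** *There are $v_j\in L^\infty(Q)$ with $SS^*v_j\in Y_{ad}$ and $S^*v_j\to\bar u$ in $L^2(\Sigma)$.*

*Proof.* By optimality, $\bar u$ vanishes on $\{\beta=0\}$, and we may assume the same for $u_0$. It suffices to approximate $u=(1-\vartheta)\bar u+\vartheta u_0$ for fixed $\vartheta\in(0,1)$. Its state $y$ lies between $y_a+\vartheta\delta$ and $y_b-\vartheta\delta$, and so does the trace of $y$.

Let $y_n$ solve the heat equation with zero initial value and
$$\partial_ny_n+\alpha y_n=n\beta^2(y-y_n).$$
Then $y_n\in C(\bar Q)$ and $y_n=Su_n$ with $u_n=n\beta(y-y_n)$. We test the equation for $y-y_n$ with $e^{-\gamma t}(y-y_n)$. For large $\gamma$, (1.4) gives
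$$c\|y-y_n\|^2\le\frac1n\int_\Sigma e^{-\gamma t}(u-u_n)u_n .$$
Hence the weighted norm of $u_n$ does not exceed that of $u$, and $y_n\to y$. Every weak limit point of $u_n$ has the state $y$ and vanishes on $\{\beta=0\}$, so it equals $u$. Thus $u_n\to u$ strongly, and $y_n\to y$ in $C([0,T];L^2(\Omega))$.

Choose a smooth $\varphi$ with $y_b-\vartheta\delta\le\varphi\le y_b-\vartheta\delta/2$. Since $y\le\varphi$, the function $\zeta=y_n-\varphi$ satisfies
$$\zeta_t-\Delta\zeta\le C_\varphi,\qquad\partial_n\zeta+(\alpha+n\beta^2)\zeta\le C_\varphi,\qquad\zeta_+\le|y_n-y|.$$
Fix $t$ and $h\in(0,1)$, and put $s=\max(t-h,0)$. Let $\bar\zeta$ solve
$$\bar\zeta_t-\Delta\bar\zeta=C_\varphi,\qquad \partial_n\bar\zeta+\alpha\bar\zeta=C_\varphi,\qquad \bar\zeta(s)=\zeta_+(s).$$
Being nonnegative, $\bar\zeta$ is a supersolution for the coefficient $\alpha+n\beta^2$. Comparison, (1.3) and $\zeta_+(0)=0$ yield
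$$\zeta(\cdot,t)\le Ch^{-N/4}\|y_n-y\|_{C([0,T];L^2(\Omega))}+CC_\varphi\sqrt h .$$
We take $h$ small and then $n$ large, and obtain $y_n<y_b$ on $\bar Q$. In the same way, $y_n>y_a$.

Finally, $u_n=\beta\psi$ with $\psi\in L^\infty(\Sigma)$. By (1.5), $\psi$ is a limit in $L^{N+2}(\Sigma)$ of traces of functions $Pv$ with bounded $v$. The states $SS^*v$ then converge uniformly to $y_n$, so they eventually belong to $Y_{ad}$. ∎

**Theorem 2.4.** *Under Assumption 1.1, $u_{\lambda,\varepsilon}\to\bar u$ strongly in $L^2(\Sigma)$ as $\varepsilon+\lambda^2/\varepsilon\to0$.*

*Proof.* Note that $2\lambda\le\varepsilon+\lambda^2/\varepsilon$. Apply (2.4) with $\hat u=S^*v_j$. Then $\hat v$ is feasible and $\|\hat v\|\le\|v_j\|$. The upper limit of the optimal values is therefore at most $f(S^*v_j)$ for every $j$, hence at most $f(\bar u)$. Now (2.2) gives the assertion. ∎

## 3. THE REGULARIZATION ERROR

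In view of (2.3), we have to estimate $E$. In this section we add a condition on the bounds.

**Assumption 3.1.** For some $\theta\in(0,1]$, both $\phi=y_a$ and $\phi=y_b$ satisfy
$$|\phi(x,t)-\phi(\xi,s)|\le C\big(|x-\xi|+|t-s|^{1/2}\big)^\theta.$$

The task is to smooth a multiplier with only a small increase of (2.1). For a nonnegative multiplier the heat flow does this, since it lowers the adjoint state. For two-sided constraints, the contributions of the two bounds may cancel each other, and smoothing them separately can increase $|Pm|$. We shall control this effect through the minimum of the two contributions.

Our truncation arguments are related in spirit to the regularity results for adjoint states in distributed control in [1, 3], which require compatibility conditions on the bounds.

### 3.1. Smoothing of nonnegative multipliers

By Lemma 2.1, we can fix $M$ such that $\|m\|_{L^1(Q)}+2\|g\|_{L^1(Q)}\le M$ whenever $D(m)\le1$. Let $H(s)=\min(s_+,1)$. For $0<r\le1$ we put
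$$m^r(\xi,s)=r^{-2}\int_{Q\cap\{r^2<t-s<2r^2\}}G(x,t;\xi,s)\,m(x,t)\,dx\,dt .$$
The composition law of $G$ gives
$$Pm^r(\xi,s)=\int_QH\Big(\frac{t-s}{r^2}-1\Big)G(x,t;\xi,s)\,m(x,t)\,dx\,dt .\tag{3.1}$$

**Lemma 3.2.** *Let $m,\tilde m\in L^\infty(Q)$ be nonnegative with $\|m\|_{L^1(Q)}\le M$. Then*
$$\|m^r\|^2\le Cr^{-N-2},\qquad Pm^r\le\min\{Pm,C_0r^{-N}\},\qquad\int_\Sigma(Pm-Pm^r)\le Cr .\tag{3.2}$$
*If $P\tilde m\le Pm$, then $\|\tilde m\|_{L^1(Q)}\le C$. If in addition $P\tilde m\ge Pm^r-r^2$, then*
$$\int_Q\phi\,(\tilde m-m)\le Cr^\theta\qquad\text{for }\phi=y_b\text{ and }\phi=-y_a .\tag{3.3}$$

*Proof.* By (1.3), $m^r\le Cr^{-N-2}$ and $\|m^r\|_{L^1(Q)}\le C$. The kernel in (3.1) vanishes for $t-s\le r^2$ and equals $G$ for $t-s\ge2r^2$. This proves (3.2), and also $\int_Q(Pm-Pm^r)\le Cr^2$.

For smooth $\varphi$,
$$\int_Q\varphi m=\int_\Omega\varphi(0)Pm(0)+\int_Q(\varphi_t-\Delta\varphi)Pm+\int_\Sigma(\partial_n\varphi+\alpha\varphi)Pm ,$$
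and the same identity holds for $\tilde m$. The choice $\varphi=1$ bounds $\|\tilde m\|_{L^1(Q)}$.

By extension and parabolic mollification of $\phi$, we find $\varphi$ with
$$\phi\le\varphi\le\phi+Cr^\theta,\qquad|\nabla\varphi|\le Cr^{\theta-1},\qquad|\varphi_t|+|\Delta\varphi|\le Cr^{\theta-2}.$$
We subtract the identity for $m$ from that for $\tilde m$. The term at $t=0$ is nonpositive because $\varphi(0)\ge0$, and the other two terms are at most $Cr^\theta$. Replacing $\varphi$ by $\phi$ costs another $Cr^\theta$. ∎

By a *supersolution* we mean a weak solution $p$ of the adjoint equation with bounded right-hand side $\mathcal Lp\ge0$ and a constant terminal value $p(\cdot,T)\ge0$. We fix a supersolution $e$ with
$$\mathcal Le=1,\qquad\max(1,C_0)\le e\le\bar e:=\max_{\bar Q}e .$$
A large terminal value will do. Indeed, by (1.3) a solution starting from the value $1$ stays above $1/2$ for a fixed time, and this can be iterated.

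The next lemma is a variant of classical facts from potential theory. Part (ii) uses the bounded penalization of Lewy and Stampacchia, cf. [10].

**Lemma 3.3.** *Let $\pi=\min_jp_j$ for finitely many supersolutions $p_j$, one of which vanishes at $t=T$.*

(i) *The functions $m_\ell=\ell^{-2}(\pi-A_\ell\pi)$ satisfy $m_\ell\ge A_\ell\mathcal Lp_j\ge0$ on $\{\pi=p_j\}$. Moreover, $Pm_\ell\le\pi$, and $Pm_\ell\to\pi$ uniformly as $\ell\to0$.*

(ii) *Let $h,m_1,m_2\in L^\infty(Q)$ be nonnegative, with $h\le\mathcal Lp_j$ for all $j$ and $Pm_1,Pm_2\le\pi$. Then there is $\tilde m$ with*
$$h\le\tilde m\le h+m_1+m_2,\qquad\max(Pm_1,Pm_2)\le P\tilde m\le\pi .$$

*Proof.* (i) On $\{\pi=p_j\}$ we have $\pi-A_\ell\pi\ge p_j-A_\ell p_j\ge\ell^2A_\ell\mathcal Lp_j$. The rest follows from (1.5).

(ii) The semilinear equation
$$\zeta_n=P\Big(h+\sum_{i=1,2}m_iH\big(n(Pm_i-\zeta_n)\big)\Big)$$
has a Lipschitz continuous, nonincreasing nonlinearity. It is uniquely solvable and obeys the comparison principle. The $H$-terms vanish when $p_j$ is inserted for $\zeta_n$, so $\zeta_n\le\pi$. The $i$-th of them equals $m_i$ when $Pm_i-e/n$ is inserted, so $\zeta_n\ge Pm_i-e/n$. Any weak-$*$ limit point $\tilde m$ of $\mathcal L\zeta_n$ has the required properties. ∎

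### 3.2. Truncation of the adjoint state

Put $\omega=\theta/N$ and let $K\ge1$. All constants below are independent of $K$. We choose $m\in L^\infty(Q)$ with $D(m)\le1/K$. Let $g_K$ be the truncation of $g$ to $[-K,K]$, so that $\|g-g_K\|_{L^1(Q)}\le\|g\|^2/K$. We define
$$g_b=(g_K)_+,\qquad g_a=(g_K)_-,\qquad m_b=(m-g_K)_++g_b,\qquad m_a=(m-g_K)_-+g_a,$$
and, for $i\in\{a,b\}$,
$$p_i=Pm_i,\qquad p=Pm=p_b-p_a,\qquad w=\min(p_a,p_b).$$
Then $\|m_i\|_{L^1(Q)}\le M$.

For functions $\mu_a,\mu_b$ of arbitrary sign, a pointwise distinction of cases shows
$$\sigma(\mu_b-\mu_a)=\int_Q\big(\mu_by_b-\mu_ay_a-(y_b-y_a)\min(\mu_a,\mu_b)\big).\tag{3.4}$$
Let $1\le k\le K$ and $r=k^{-1/N}$. Suppose that $\tilde m_a,\tilde m_b\ge0$ are bounded and that
$$Pm_i^r-r^2\le P\tilde m_i\le p_i,\qquad i\in\{a,b\}.\tag{3.5}$$
Put $\tilde m=\tilde m_b-\tilde m_a$ and $\tilde p=P\tilde m$. We compute $D(\tilde m)-D(m)$ from (2.1), replacing $g$ by $g_K$ at a cost of $C/K$. Then we apply (3.4) to the pairs $\tilde m_i-g_i$ and $m_i-g_i$. The minimum of the second pair is zero, so (3.3) gives
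$$D(\tilde m)+\frac1{2\nu}\int_\Sigma\beta^2(p^2-\tilde p^2)+\int_Q(y_b-y_a)\min_i(\tilde m_i-g_i)\le Ck^{-\omega}.\tag{3.6}$$

**Lemma 3.4.** *Let $\tau\in L^\infty(Q)$ be nonnegative with $P\tau\le w$. Then, for $1\le k\le K$,*
$$\int_\Sigma\beta^2(p^2-\bar e^2k^2)_++\int_{\{w>2\bar ek\}}\tau\le Ck^{-\omega}.$$

*Proof.* Consider the supersolution $W=ke+\frac12P\tau$, and put $\pi_i=\min(p_i,W)$. By (3.2), $Pm_i^r\le\pi_i\le p_i$. Both $\pi_i$ lie between $\min(w,W)$ and $W$, and $W-w\le\bar ek$. Hence
$$|\pi_b-\pi_a|\le\min(|p|,\bar ek).\tag{3.7}$$
On $\{w>2\bar ek\}$ we have $W<w$, so that $\pi_a=\pi_b=W$ there.

Let $\tilde m_i=\ell^{-2}(\pi_i-A_\ell\pi_i)$. By Lemma 3.3(i), these functions satisfy (3.5) for small $\ell$, and $\tilde p\to\pi_b-\pi_a$ uniformly. Moreover, $\tilde m_i\ge A_\ell m_i$ on $\{\pi_i=p_i\}$, and $\tilde m_i\ge A_\ell(k+\tau/2)$ on $\{\pi_i=W\}$. Since $m_i\ge g_i$, we obtain
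$$\min_i(\tilde m_i-g_i)\ge\tfrac12\tau\,1_{\{w>2\bar ek\}}-(|g|-k)_+-o(1),$$
where the last term tends to zero in $L^1(Q)$ as $\ell\to0$. We pass to the limit in (3.6) and use (3.7), $D\ge0$, $y_b-y_a\ge2\delta$ and $\int_Q(|g|-k)_+\le\|g\|^2/k$. ∎

**Corollary 3.5.** *The control $\bar u$ belongs to $L^s(\Sigma)$ for all $s<2+\theta/N$. If $N=1$, then $\bar y\in C(\bar Q)$.*

*Proof.* As $K\to\infty$, we have $\beta p\to-\nu\bar u$ in $L^2(\Sigma)$. Lemma 3.4 with $\tau=0$ gives $\int_\Sigma(\bar u^2-Ck^2)_+\le Ck^{-\omega}$ for all $k\ge1$. Hence $|\{|\bar u|>k\}|\le Ck^{-2-\omega}$ for $k\ge1$. For $N=1$ we can choose $s>N+1$. ∎

### 3.3. The error estimate

**Theorem 3.6.** *Let Assumptions 1.1 and 3.1 hold, and choose $\kappa$ according to one of the following cases:*

(i) *$\kappa=\theta/(3N)$ if $N\ge2$;*

(ii) *$\kappa=\theta/(N+2+\theta)$ if $N=1$, or if $\bar y\in C(\bar Q)$ and $y_d\in L^s(Q)$ for some $s>N/2+1$.*

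*Then, for all $0<\lambda\le1$ and $\varepsilon\ge\lambda^2$,*
$$\|u_{\lambda,\varepsilon}-\bar u\|^2+\varepsilon\|v_{\lambda,\varepsilon}\|^2\le C\Big(\Big(\frac{\lambda^2}\varepsilon\Big)^\kappa+\varepsilon\lambda^{\kappa-1}\Big).\tag{3.8}$$
*In particular, the rule (1.1) gives $\|u_{\lambda,\varepsilon}-\bar u\|=O(\lambda^{(1-c_1)\kappa/2})$ as $\lambda\to0$.*

*Proof.* One of the two terms on the right of (3.8) is at least $\lambda^\kappa$. By (2.3), it therefore suffices to show $E(\eta)\le C\eta^\kappa$ for small $\eta$.

*Case* (i). Here $\omega\le1/2$. We use the notation of Section 3.2 with large $K$ and $r=K^{-1/N}$, and we put
$$\pi_i=\min(p_i,Ke),\qquad\pi=\min(\pi_a,\pi_b).$$

*Step 1: smoothing of the common part $\pi$.* Lemma 3.3(i) provides a bounded $\tau\ge0$ with $\pi-K^{-2}\le P\tau\le\pi$. Let $q=K^{-2}A_{1/K}\tau$. Then
$$\mathcal Lq+K^2q=\tau,\qquad P(K^2q)=P\tau-q,\qquad0\le q\le P\tau\le\min(w,\bar eK).$$
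Let $\gamma\in\{3/5,1\}$, so that $\gamma>\omega$. Lemma 3.2 bounds $\|\tau\|_{L^1(Q)}$. Together with Lemma 3.4, this gives
$$\int_Q\tau q^\gamma\le\gamma\int_0^{\bar eK}k^{\gamma-1}\Big(\int_{\{w>k\}}\tau\Big)dk\le CK^{\gamma-\omega}.$$
We test the equation for $q$ with $(q+h)^\gamma-h^\gamma$ and let $h\downarrow0$. With $\zeta=q^{(1+\gamma)/2}$, we get
$$c\|\nabla\zeta\|^2+K^2\int_Q\zeta^2+\int_\Sigma\alpha\zeta^2\le CK^{\gamma-\omega}.$$
For large $K$, the trace inequality (1.4) absorbs the term with $\alpha$ and yields
$$K\int_\Sigma q^{1+\gamma}+K^2\int_Qq^{1+\gamma}\le CK^{\gamma-\omega}.\tag{3.9}$$

*Step 2: the new multiplier.* For $i\in\{a,b\}$, we apply Lemma 3.3(ii) to the supersolutions $p_i$ and $Ke$, with $h=g_i$, $m_1=m_i^r$ and $m_2=K^2q$. This is possible because $g_i\le\min(m_i,K)$, $Pm_i^r\le\pi_i$ and $P\tau\le\pi_i$. We obtain $\tilde m_i$ with
$$g_i\le\tilde m_i\le g_i+m_i^r+K^2q,\qquad\max(Pm_i^r,P\tau-q)\le P\tilde m_i\le\pi_i .\tag{3.10}$$
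By (3.2) and (3.9) with $\gamma=1$, the function $\tilde m=\tilde m_b-\tilde m_a$ satisfies
$$\|\tilde m\|^2\le C\big(1+K^{1+2/N}+K^{3-\omega}\big)\le CK^{3-\omega}.$$

*Step 3: its defect.* Put $\hat p=\min(|p|,\bar eK)$. By (3.10), $\pi-q-K^{-2}\le P\tilde m_i\le\pi_i$. Hence $\tilde p=P\tilde m$ satisfies
$$|\tilde p|\le|\pi_b-\pi_a|+q+K^{-2}\le\hat p+q+K^{-2},$$
and therefore
$$\tilde p^2-p^2\le2\hat pq+q^2+C/K .$$
By (3.9), $\int_\Sigma q^2\le CK^{-\omega}$ and $\int_\Sigma q^{8/5}\le CK^{-2/5-\omega}$. Lemma 3.4 gives
$$\int_{\Sigma\cap\{|p|>2\bar ek\}}\beta^2\le Ck^{-2-\omega}\qquad(1\le k\le K),$$
and integration over the levels yields $\int_\Sigma\beta^2\hat p^{8/3}\le CK^{2/3-\omega}$. By Hölder's inequality,
$$\int_\Sigma\beta^2\hat pq\le C\big(K^{2/3-\omega}\big)^{3/8}\big(K^{-2/5-\omega}\big)^{5/8}=CK^{-\omega}.$$
Thus $\int_\Sigma\beta^2(\tilde p^2-p^2)\le CK^{-\omega}$. By (3.10), inequality (3.6) applies with $k=K$, and its third term is nonnegative. We conclude that $D(\tilde m)\le CK^{-\omega}$, so that
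$$E(\eta)\le C\big(K^{-\omega}+\eta K^{3-\omega}\big).$$
The choice $K=\eta^{-1/3}$ proves case (i).

*Case* (ii). If $N=1$, then $\bar y$ is continuous by Corollary 3.5, and $s=2$ is admissible. We may therefore assume that $\bar y$ is continuous and $Pg$ is bounded. The sets
$$O_b=\{y_b-\bar y\le\delta/2\},\qquad O_a=\{\bar y-y_a\le\delta/2\}$$
are compact and disjoint. For small $r$, choose a bounded $\mu$ with $D(g+\mu)\le r^N$, and put $\mu_b=\mu_+$, $\mu_a=\mu_-$. The complementarity term of $D$ gives $\int_{Q\setminus O_i}\mu_i\le Cr^N$.

Let
$$\tilde m=g+\mu_b^r-\mu_a^r,\qquad p=P(g+\mu),\qquad \tilde p=P\tilde m,\qquad q_i=P\mu_i-P\mu_i^r\ge0.$$
Then
$$\tilde p^2-p^2\le2\tilde p\,(q_a-q_b)\le C(q_a+q_b)+2q_aP\mu_b^r+2q_bP\mu_a^r .$$
By (3.2), $\int_\Sigma q_i\le Cr$.

Fix a neighborhood $U$ of $O_a$ at positive distance from $O_b$. We split each $\mu_i$ into its parts on and off $O_i$. Then (1.3) and (3.1) give
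$$P\mu_b^r\le C\ \text{ on }U,\qquad\int_{\Sigma\setminus U}q_a\le Cr^{N+1}.$$
Since $P\mu_b^r\le Cr^{-N}$ everywhere, it follows that $\int_\Sigma q_aP\mu_b^r\le Cr$. The term $q_bP\mu_a^r$ is treated in the same way.

By (3.4) and (3.3), $\sigma(\tilde m-g)\le\sigma(\mu)+Cr^\theta$. Now (2.1) gives $D(\tilde m)\le Cr^\theta$, and hence
$$E(\eta)\le C\big(r^\theta+\eta r^{-N-2}\big).$$
We choose $r=\eta^{1/(N+2+\theta)}$. ∎

## 4. ANALYTIC EXAMPLES

We now show that the preceding results cannot be improved for the class of data under consideration. Let $\alpha=0$, $\nu=1$, $T=3$ and $\theta\in(0,1]$, and write $x=(x',x_N)$. We take any bounded Lipschitz domain that is symmetric under $x'\mapsto-x'$ and coincides with $\{x_N>0\}$ inside the unit ball. The domain may be smooth.

For $z=(x,t)$ and $\tilde z=(\xi,s)$, let $d(z,\tilde z)=|x-\xi|+|t-s|^{1/2}$, so that $G\le Cd^{-N}$. The symbol $\asymp$ denotes two-sided bounds with positive constants.

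### 4.1. Problems with known solution

Let $Vh$ be the solution of (1.2) with the flux $h$ in place of $\beta u$. For $h\ge0$ we define it pointwise through $G$. Put $z_0=(0,2)$ and $\Sigma_0=\Gamma\times(0,1)$. For $R\in\{R_0,R_0/2,R_0/4,\dots\}$, with $R_0$ small, let
$$B_R=\{x_N=0,\ |x'|<R,\ R^2<2-t<2R^2\}\subset\Sigma .$$
By Theorem 1.3, $G(z_0;\cdot)\asymp R^{-N}$ on $B_R$ and $G(z_0;\cdot)\asymp1$ on $\Sigma_0$.

Given $0\le h\in L^2(\Sigma)$ and a finite measure $\mu_a\ge0$ on $\bigcup_RB_R$, we put
$$Y=Vh,\qquad p=G(z_0;\cdot)-\int G(z;\cdot)\,d\mu_a(z).$$
We require the following, with constants independent of $R_0$:

- **(E1)** $h$ is even in $x'$, equals $R_0^\theta$ on $\Sigma_0$, vanishes outside $\Sigma_0\cup\bigcup_RB_R$, and satisfies $\int_{B_R}h\le CR^{N+\theta}$;
- **(E2)** $Y\le1$ a.e. in $Q$, and $Y=1$ holds $\mu_a$-a.e.;
- **(E3)** $h\le Cp$ on $\{h>0\}$.

We set $\beta=(h/p)^{1/2}$ on $\{h>0\}$, $\beta=1$ for $t>2$, and $\beta=0$ elsewhere. The remaining data are
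$$y_d=-Y,\qquad y_a=-1,\qquad y_b=-Y(z_0)+C_1d(\cdot,z_0)^\theta .$$

**Lemma 4.1.** *If $C_1$ is large and $R_0$ is small, these data satisfy Assumptions 1.1 and 3.1. The solution of* (PB) *is $\bar u=-\beta p$, $\bar y=-Y$, and $y_b-\bar y\ge d(\cdot,z_0)^\theta$.*

*Proof.* Let $Y_R=V(h1_{B_R})\ge0$. For $t>2-R^2/2$ we have $Y_R\le CR^\theta$. After reflection in $x_N=0$, this function solves the heat equation for such $t$ and $|x|<R$, and it is even in $x$. Thus $\nabla Y_R(z_0)=0$, and interior estimates give
$$Y_R(z_0)-Y_R(z)\le CR^\theta\min\{1,d(z,z_0)^2/R^2\}\qquad\text{for all }z.$$
The contribution of $\Sigma_0$ obeys the same bound with $R=1$. Summation gives $Y(z_0)-Y\le Cd(\cdot,z_0)^\theta$. Hence $y_b+Y\ge d(\cdot,z_0)^\theta$ for $C_1\ge C+1$. We also have $Y(z_0)\le CR_0^\theta$.

On $\Sigma_0$, the function $\beta$ is bounded away from zero. Put $u_0=-c\beta^{-1}1_{\Sigma_0}$ with $c$ so small that $-1/2\le Su_0\le0$. The lower Gaussian bound gives $Su_0\le-c'$ for $t\ge1$, with $c'>0$ independent of $R_0$. For small $R_0$ we have $y_b\ge-c'/2$ everywhere and $y_b\ge1/2$ for $t\le1$. So $u_0$ is a Slater point.

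Put $u^*=-\beta p$. Since $p=0$ for $t>2$, we have $\beta u^*=-h$. By Fubini's theorem and (E2),
$$\|u^*\|^2=\int_\Sigma hp=Y(z_0)-\mu_a(\Sigma)<\infty.$$
Thus $u^*$ is feasible with state $-Y$. Every bounded feasible control $u$ has a continuous state, and
$$(u^*,u)=-Su(z_0)+\int Su\,d\mu_a\ge Y(z_0)-\mu_a(\Sigma)=\|u^*\|^2 .$$
By Lemma 2.3, this inequality extends to $u=\bar u$. As $f'(u^*)=u^*$, convexity gives $f(\bar u)\ge f(u^*)$, and hence $u^*=\bar u$. ∎

The lower bounds will come from testing with time differences. We write $\nabla_\tau y=y-y(\cdot,\cdot-\tau)$, where functions are extended by zero to $t<0$. This operator commutes with $V$.

**Lemma 4.2.** *Let $0<\tau<1/4$, and let $\chi\in L^2(\Sigma)$ vanish for $t>2$. Then*
$$\|V\nabla_\tau\chi\|\le C\tau^{3/4}\|\chi\|,\qquad\|V^*V\nabla_\tau^2\chi\|\le C\tau^{3/2}\|\chi\|,\qquad\|V\nabla^2_\tau\chi\|_{L^1(Q)}\le C\tau\|\chi\|_{L^1(\Sigma)} .$$

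*Proof.* For $v\in L^2(Q)$, maximal $L^2$-regularity of the Neumann Laplacian gives $\|\partial_tPv\|+\|\Delta Pv\|\le C\|v\|$. Extend $Pv$ by zero to $t>T$, and put $\zeta=Pv-Pv(\cdot,\cdot+\tau)$. Then
$$\|\zeta\|_{L^2(Q)}\le C\tau\|v\|,\qquad \|\nabla\zeta\|^2=-(\Delta\zeta,\zeta)\le C\tau\|v\|^2.$$
By (1.4), $\|\zeta\|_{L^2(\Sigma)}\le C\tau^{3/4}\|v\|$. Since $(V\nabla_\tau\chi,v)=\int_\Sigma\chi\zeta$, the first estimate follows, even without the condition on the support of $\chi$.

Let $\varphi=V\nabla_\tau\chi$ and $\psi\in L^2(\Sigma)$. Then
$$(\nabla_\tau\varphi,V\psi)=-\int_0^{T-\tau}\!\!\int_\Omega\varphi(t)\,(V\nabla_\tau\psi)(t+\tau)+\int_{T-\tau}^T\int_\Omega\varphi\,V\psi .$$
The first integral is bounded by $C\tau^{3/2}\|\chi\|\|\psi\|$. The second is bounded by $C\tau^2\|\chi\|\|\psi\|$, because the Neumann semigroup is analytic and $\chi$ vanishes for $t>2$. This proves the second estimate.

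The third follows from $\int_\Omega|\nabla_\tau^2G|\,dx\le C\min\{1,\tau^2(t-s)^{-2}\}$, which is a consequence of Theorem 1.3. ∎

### 4.2. An example with continuous optimal state

**Theorem 4.3.** *For every $N\ge1$ and $\theta\in(0,1]$, there is a problem satisfying Assumptions 1.1 and 3.1, with $\bar y=y_d\in C(\bar Q)$, that has the following properties.*

(i) *For each $c_0>0$ there is $c>0$ such that $\|u_{\lambda,\varepsilon}-\bar u\|\ge c\lambda^{\theta/(2(N+2+\theta))}$ for all small $\lambda$ and all $\varepsilon\ge c_0\lambda$.*

(ii) *If $\lambda_n\to0$ and $u_{\lambda_n,\varepsilon_n}\to\bar u$, then $\varepsilon_n\to0$ and $\lambda_n^2/\varepsilon_n\to0$.*

*Proof.* Take $\mu_a=0$ and $h=R_0^\theta1_{\Sigma_0}+\sum_RR^{\theta-1}1_{B_R}$. Each $Y_R$ is continuous and bounded by $CR^\theta$. Hence $Y$ is continuous and $Y\le CR_0^\theta<1$. Conditions (E1)–(E3) hold, and $\beta^2\asymp R^{N+\theta-1}$ on $B_R$.

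(i) Let $\psi=\beta^{-1}\nabla_\tau1_{B_R}$ with $\tau=2R^2$. The shifted box lies in $\{t>2\}$, where $p=0$ and $\beta=1$. With Lemma 4.2 we find
$$|(\bar u,\psi)|=\int_{B_R}p\ge cR,\qquad\|\psi\|\le CR^{1-\theta/2},\qquad\|S\psi\|\le CR^{(N+4)/2}.$$
Since $(\bar u,\psi)=(\bar u-S^*v,\psi)+(v,S\psi)$, we obtain
$$cR^{\theta/2}\le\|S^*v-\bar u\|+R^{(N+2+\theta)/2}\|v\|\qquad\text{for all }v\text{ and }R.\tag{4.1}$$
For $\varepsilon\ge c_0\lambda$, (3.8) gives $\|v_{\lambda,\varepsilon}\|^2\le C\lambda^{-(N+2)/(N+2+\theta)}$. Choose the largest $R$ with $R^{N+2+\theta}\le c'\lambda$. For small $c'$, the last term of (4.1) is at most half the left-hand side, and (i) follows.

(ii) Suppose that $\varepsilon_n\ge c>0$ along a subsequence. As in the proof of Theorem 2.4, the optimal values are at most $C(1+\varepsilon_n)$. So $v_{\lambda_n,\varepsilon_n}$ is bounded. In the limit, (4.1) gives $R^{\theta/2}\le CR^{(N+2+\theta)/2}$ for all $R$, which is false.

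Suppose next that $\varepsilon_n\le C\lambda_n^2$ along a subsequence. Let $\varphi$ be a smooth cutoff function with small support that equals $1$ near $z_0$, and put $\xi=\mathcal L(x_N^2\varphi)$. Then $P\xi=x_N^2\varphi$, so $S^*\xi=0$, and $\xi=-2$ near $z_0$. For $\hat u=(1-\vartheta)\bar u$ and small $\vartheta>0$,
$$S\hat u+\vartheta\xi=\bar y+\vartheta(Y+\xi)\in Y_{ad},$$
because $z_0$ is the only active point and $Y+\xi<0$ near it.

With $\hat v$ from (2.4), the function $\hat v+\vartheta\xi/\lambda_n$ is therefore feasible. Since $\lambda_n\|\hat v\|^2\le\|\hat u\|^2$, we get
$$\limsup_nf(u_{\lambda_n,\varepsilon_n})\le f(\hat u)+C\vartheta^2\le f(\bar u)-\vartheta\|\bar u\|^2+C\vartheta^2 .$$
For small $\vartheta$, this contradicts $u_{\lambda_n,\varepsilon_n}\to\bar u$. ∎

### 4.3. An example with discontinuous optimal state

In the second example, the lower bound is active on many small boundary cells, which accumulate at the point $z_0$ where the upper bound is active. The arrangement resembles the small obstacles of Cioranescu and Murat [4].

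**Theorem 4.4.** *For every $N\ge2$ and $\theta\in(0,1]$, there is a problem satisfying Assumptions 1.1 and 3.1, with $y_d\in L^\infty(Q)$, such that*
$$\|S^*v-\bar u\|\ge c\lambda^{\theta/(6N)}$$
*for all small $\lambda$ and all $v$ with $\lambda v+SS^*v\in Y_{ad}$. In particular, this bound holds for $u_{\lambda,\varepsilon}$ with any $\varepsilon>0$.*

*Proof. Step 1: the cells.* We choose constants $\Lambda$, $L$, $\vartheta$ and $R_0$, in this order. For each $R$, define $\rho$ and $\ell$ by
$$\rho=R^N,\qquad \ell^{N+1}=\rho^NR^{1-\theta}.$$
Since $N\ge2$, both $\rho/\ell$ and $\ell/R$ tend to zero with $R$. Consider the points of the lattice $\ell\mathbb Z^{N-1}\times\{0\}\times\ell^2\mathbb Z$ that lie in $B_R$ at $d$-distance at least $\ell$ from its relative boundary. Their number is
$$n_R\asymp(R/\ell)^{N+1}=R^{N+\theta}\rho^{-N}.$$
We enumerate these points, for all $R$ together, as $z_j=(x_j,t_j)$, with scales $R_j$ and $\rho_j$.

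For $z_i\in B_R$ and any scale $R'$,
$$\sum_{z_j\in B_{R'},\ j\ne i}\rho_j^N\,d(z_i,z_j)^{-N}\le C(R')^{N+\theta}\max(R,R')^{-N}.\tag{4.2}$$
For $R'\ne R$, this holds because the boxes have distance at least $c\max(R,R')$. For $R'=R$, comparison with an integral bounds the sum by $C\rho^N\ell^{-N-1}R=CR^\theta$.

Define the boundary sets
$$Z_j=\{|x'-x_j'|<2\rho_j,\ |t-t_j|<2\rho_j^2\},\qquad Z_j^0=\{|x'-x_j'|<\rho_j,\ |t-t_j|<\rho_j^2\}.$$
Let $F_j^1,F_j^2,F_j^3$ be the translates of $Z_j^0$ in time by $-L\rho_j^2$, $L\rho_j^2$ and $3L\rho_j^2$, where $L\ge6$, and let $F_j$ be their union. For small $R_0$, the set $Z_j\cup F_j$ lies in $B_{R_j}$, and two such sets have distance at least $d(z_i,z_j)/2$.

*Step 2: the flux.* Put
$$\bar h=R_0^\theta1_{\Sigma_0}+\sum_j\rho_j^{-1}\big(\Lambda1_{Z_j}+L^{-1}1_{F_j}\big).$$
Then $\int_{B_R}\bar h\le CR^{N+\theta}$ and $\int_{B_R}\bar h^2\le CR^\theta$, so $\bar h\in L^2(\Sigma)$. By (1.3) and (4.2),
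$$V\bar h\le C\big(\Lambda L^{-N/2}+L^{-1}+\Lambda R_0^\theta\big)\le\tfrac12\quad\text{on }\Sigma_0\text{ and on every }F_j,\tag{4.3}$$
if $L$ is large and $R_0$ is small.

Let $Y_n=Vh_n$ solve the heat equation with the monotone boundary law $h_n=\bar hH(n(1-Y_n))$. This problem is uniquely solvable, since $\bar h$ is bounded up to any time $t<2$ and vanishes for $t>2$. The maximum principle gives $Y_n\le1$.

Along a subsequence, $h_n$ converges weakly in $L^2(\Sigma)$ to some $h$ with $0\le h\le\bar h$, and $Y_n\to Y=Vh$ pointwise for $t<2$. We have $Y\le1$. By (4.3), $h=\bar h$ on $\Sigma_0$ and on all $F_j$. By uniqueness, each $h_n$ is even in $x'$, and so is $h$. Thus (E1) holds.

We claim that $Y=1$ on $Z_j^0$. Pass to coordinates centered at $z_j$ and scaled parabolically by $\rho_j$. Fix a smooth function $\varphi(x',t)$ with $0\le\varphi\le1$, compactly supported in the scaled $Z_j$ and equal to $1$ on the scaled $Z_j^0$. Choose $\Lambda$ with $2(\Lambda-1)\ge\sup|\varphi_t-\Delta\varphi|$. On $\{|x'|<2,\ 0<x_N<1,\ |t|<2\}$, the function
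$$\underline Y=\varphi-\Lambda x_N+(\Lambda-1)x_N^2-1/n$$
is a subsolution of the heat equation. On $x_N=0$ its outer normal derivative is $\Lambda=\Lambda H(n(1-\underline Y))$, and it is negative on the rest of the parabolic boundary. Comparison gives $Y_n\ge\underline Y$, and the claim follows as $n\to\infty$.

*Step 3: the multiplier.* Let $\mu_a$ have the density $\vartheta\sum_j\rho_j^{-2}1_{Z_j^0}$ on $\Sigma$, with $0<\vartheta\le1$. Then $\mu_a(B_R)\le CR^\theta$, and (E2) holds.

Consider $\int G(z;\cdot)\,d\mu_a(z)$ on $Z_i\cup F_i$. The cell $Z_i^0$ contributes at most $C\vartheta/\rho_i$. Multiplying (4.2) by $(R')^{-N}$ and summing over $R'$, we see that all other cells together contribute at most $CR_0^\theta/\rho_i$. On $\Sigma_0$, the integral is at most $CR_0^\theta$.

For small $\vartheta$ and $R_0$, we thus have $p\asymp1/\rho_i$ on $Z_i\cup F_i$ and $p\asymp1$ on $\Sigma_0$. This gives (E3), so Lemma 4.1 applies. It also shows that $\beta\ge c$ on all $F_i$.

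*Step 4: the lower bound.* Fix $R$ and put
$$\tau=2L\rho^2,\qquad F=\bigcup_{R_i=R}F_i^1,\qquad \psi=\beta^{-1}\nabla_\tau^21_F.$$
Then $|F|\asymp n_R\rho^{N+1}\asymp R^\theta\rho^2$, and
$$(\bar u,\psi)=\int_F\big(-p(x,t)+2p(x,t+\tau)-p(x,t+2\tau)\big).$$
We split the integrand on $F_i^1$ into three parts.

- The cell $Z_i^0$ contributes at least $c\vartheta L^{-N/2}/\rho$ through the first term, by the lower Gaussian bound. It contributes nothing through the other two, because $F_i^2$ and $F_i^3$ come later in time.
- The other cells contribute $O(R_0^\theta/\rho)$, by Step 3.
- The function $G(z_0;\cdot)$ contributes $O(\tau R^{-N-2})=O(LR_0^{2N-2}/\rho)$, by reflection and interior estimates.

For small $R_0$, the first part dominates, and $(\bar u,\psi)\ge c|F|/\rho$.

Now let $\hat y=\lambda v+SS^*v\in Y_{ad}$ and $u=S^*v$. Applying $S^*$ gives
$$\lambda\bar u=S^*(\hat y-\bar y)-(\lambda I+S^*S)(u-\bar u).$$
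We test this identity with $\psi$. Since $|\hat y-\bar y|\le C$, Lemma 4.2 yields
$$c\lambda\frac{|F|}\rho\le C\rho^2|F|+C(\lambda+\rho^3)|F|^{1/2}\|u-\bar u\| .$$
Choose the largest $R$ with $\rho^3=R^{3N}\le c'\lambda$. For small $c'$, the first term on the right is absorbed, and
$$\|u-\bar u\|\ge c|F|^{1/2}/\rho\ge cR^{\theta/2}\ge c\lambda^{\theta/(6N)} .$$
This proves the theorem. ∎

**Remark 4.5.** For $N\ge2$ we have $3N>N+2+\theta$. By Theorem 3.6(ii), the optimal state in this example must be discontinuous. The hypothesis $\bar u\in L^s(\Sigma)$, $s>N+1$, of [13] can therefore fail on a smooth domain, although a Slater point exists and $y_d$ is bounded.

In conclusion, under Assumptions 1.1 and 3.1 the rule $\varepsilon=c_0\lambda$ has the exact worst-case order $\theta/(6N)$ for $N\ge2$, and no other rule does better. In case (ii) of Theorem 3.6, its exact worst-case order is $\theta/(2(N+2+\theta))$. There we have excluded an improvement only for rules with $\varepsilon\ge c_0\lambda$. We do not claim that (3.8) is sharp when $\varepsilon/\lambda$ tends to $0$ or $\infty$. Both examples use a coefficient $\beta$ that is discontinuous and vanishes on part of the boundary, as the setting of [13] permits, and faster convergence is not excluded for $\beta\equiv1$.
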